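\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsfonts}

\newcommand{\dd}{\mathrm{d}}

\title{\emph{HOUND} by Pascal's Rule:\\ A Short Proof of the Explicit Solution for Every Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Katrichek's differentiator HOUND estimates a signal and its first $n-1$ derivatives with gains that need no tuning. Its main theorem is an explicit formula for the estimation errors. We prove this formula for every $n$ from the product rule, Pascal's rule and Taylor's formula: one substitution turns the error system into a chain of integrators. The coefficients come out in closed form and are visibly positive integers. Convergence for polynomial signals in white noise follows. The error bound originally stated for signals with a bounded $(n-1)$-th derivative is true for the highest estimate and false for all the others. We prove the true case and replace the rest by a bound with the optimal order of growth.
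\end{abstract}

\section{Introduction}

An online differentiator has to recover the derivatives of a signal from its past values, and its gains are usually chosen from prior information about the signal. Katrichek~\cite{Katrichek} proposed fixed gains that decay as powers of time, and stated an explicit solution of the resulting system. His derivation eliminates all unknowns but one, evaluates a double sum by Vandermonde's identity, and factors a characteristic polynomial by an identity for Stirling numbers. It then varies the constants, which requires a determinant and the solution of an $n\times n$ linear system. The formulas in these last steps were checked for many values of $n$, and their general proof was left open. We know of no later proof.

Gains of this type are familiar from least-squares polynomial fitting on a growing window~\cite{Morrison}. The closest rigorous result concerns the HiPPO-LegS equation~\cite{Gu}, which tracks the Legendre coefficients of such a fit. Park, Suh, Hong and Ryu~\cite{Park} solve that equation by diagonalizing a triangular matrix with eigenvalues $1,\dots,n$. To reach Katrichek's formula from theirs, one would still have to identify the two systems through Legendre polynomials, compute the eigenvectors, and pass from integrals of the signal to integrals of its $n$-th derivative.

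Our aim is a proof that needs none of these computations. Scaling an observer error by a power of time and making a triangular change of variables is a known device, used for example by Holloway and Krstic~\cite{Holloway}. The observation added here is that for HOUND the change of variables is a truncated Leibniz formula, so that Pascal's rule verifies it in one step. No result of the works above is used in the proofs.

\section{Formulation of results}

Fix an integer $n\ge1$, an initial time $t_0>0$, and a real signal $f(t)$ that is $n$ times differentiable for $t>0$. The indices $m$ and $d$ run from $1$ to $n$ unless stated otherwise. We write $x^{\overline k}=x(x+1)\cdots(x+k-1)$ and $x^{\underline k}=x(x-1)\cdots(x-k+1)$, with empty products equal to $1$. For any integer $x$ we put $\binom xk=x^{\underline k}/k!$ and $\binom x{-1}=0$. The differentiator of~\cite{Katrichek} is the system
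\begin{equation}\label{sys}
z_{m-1}'=z_m-\frac{g_m}{t^m}(z_0-f),\qquad z_n\equiv0,\qquad
g_m=\frac{n\,(n+m-1)!}{m!\,(n-m)!}=\binom nm n^{\overline m}.
\end{equation}
Its errors are $e_m=z_m-f^{(m)}$ for $0\le m\le n$. In particular, $e_n=-f^{(n)}$.

We do not assume that $f^{(n)}$ is continuous. For a polynomial $\varphi$, the function $\varphi f^{(n)}$ has the antiderivative $\varphi f^{(n-1)}-\int\varphi'f^{(n-1)}$, and its integral means the increment of this antiderivative. This agrees with the usual integral whenever the latter exists. Integration by parts and Taylor's formula hold in this sense.

\paragraph{The explicit solution (main theorem).}
\emph{The solutions of \eqref{sys} are exactly the functions
\begin{equation}\label{main}
z_{m-1}(t)=f^{(m-1)}(t)+\sum_{d=1}^n\frac{a_{m,d,n}}{t^{d+m-1}}
\Big(c_d+\frac{(-1)^d}{b_{d,n}}\int_{t_0}^t\tau^{d+n-1}f^{(n)}(\tau)\,\dd\tau\Big).
\end{equation}
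The vectors $(c_1,\dots,c_n)\in\mathbb R^n$ correspond bijectively to the initial values at $t_0$, and the coefficients are the positive integers
\begin{equation}\label{coef}
a_{m,d,n}=\sum_{k=0}^{m-1}\binom{n-m+k}{k}\,n^{\overline k}\,(n-d)^{\underline{m-1-k}},
\qquad b_{d,n}=(n-d)!\,(d-1)!.
\end{equation}
With $a_{n+1,d,n}=0$, they satisfy
\begin{equation}\label{rec}
a_{1,d,n}=1,\qquad a_{m+1,d,n}=g_m-(d+m-1)\,a_{m,d,n}.
\end{equation}}

This is Equation~(2) of~\cite{Katrichek}, with the constants specified there in (17) and (20). The closed form for $a_{m,d,n}$ is additional. If $f$ is a polynomial of degree less than $n$, the integrals vanish, and $e_{m-1}(t)=O(t^{-m})\to0$ for all initial values.

\paragraph{The error bound.}
\emph{If $|f^{(n-1)}|\le L$ on $[t_0,\infty)$, then for $t\ge t_0$
\begin{equation}\label{bound}
|e_{m-1}(t)|\le 2L\,\frac{(t-t_0)^{n-m}}{(n-m)!}+\sum_{d=1}^n\frac{a_{m,d,n}\,|c_d|}{t^{d+m-1}}.
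\end{equation}
For every $m$, $n$ and $L>0$ there is a smooth signal with $|f^{(n-1)}|\le L$ for which every solution satisfies $\limsup_{t\to\infty}|e_{m-1}(t)|/t^{n-m}>0$.}

\medskip
Inequality~(23) of~\cite{Katrichek} has $2L$ as its first term for all $m$, and $|c_d|+2Lt_0^{d+n-1}/b_{d,n}$ in place of $|c_d|$. For $m=n$ it follows from \eqref{bound}. For $m<n$ it is false, since the error can be unbounded. The gap in~\cite{Katrichek} is that the signs $(-1)^d$ are allowed to cancel after the integrals have been replaced by bounds on their absolute values.

\paragraph{White noise.}
Let $W$ be a standard Wiener process. Adding white noise of intensity $\sigma^2$ to $f$ turns \eqref{sys} into
\begin{equation}\label{sde}
\dd z_{m-1}=z_m\,\dd t-\frac{g_m}{t^m}\big((z_0-f)\,\dd t-\sigma\,\dd W\big).
\end{equation}
\emph{For deterministic initial values at $t_0$, the mean of the solution is \eqref{main}. There are non-zero polynomials $P_m$, depending only on $m$ and $n$, such that for $t\ge t_0$
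\begin{equation}\label{var}
\operatorname{Var}z_{m-1}(t)=\frac{\sigma^2}{t^{2m-1}}\int_{t_0/t}^1P_m(x)^2\,\dd x.
\end{equation}
If $f$ is a polynomial of degree less than $n$, all errors tend to zero in mean square and almost surely.}

\medskip
The variance law $K_{m-1}\sigma^2/t^{2m-1}$, stated without proof as Equation~(5) of~\cite{Katrichek}, is the limiting case $t_0/t\to0$ of \eqref{var}, with $K_{m-1}=\int_0^1P_m^2$.

The three statements are proved in the Appendix, in this order.

\section{Demonstration of results}

The whole mechanism is visible for $n=3$, where the gains are $9,36,60$. Put $u=t^3e_0$ and read the equations one after another:
\begin{equation*}
\begin{aligned}
e_0&=\frac{u}{t^3},\\
e_1=e_0'+\frac9t\,e_0&=\frac{u'}{t^3}+\frac{6u}{t^4},\\
e_2=e_1'+\frac{36}{t^2}\,e_0&=\frac{u''}{t^3}+\frac{3u'}{t^4}+\frac{12u}{t^5},\\
-f'''=e_2'+\frac{60}{t^3}\,e_0&=\frac{u'''}{t^3}.
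\end{aligned}
\end{equation*}
All lower terms cancel in the last line, so $u$ is found by integrating three times. The choices $u=t^2,\,t,\,1$ give the coefficients $(1,8,20)$, $(1,7,15)$, $(1,6,12)$ listed in~\cite{Katrichek}.

To see why \eqref{bound} must grow with $t$, take $n=2$ and $f(t)=t\sin\ln t$, so that $|f'|\le\sqrt2$. The system is
\begin{equation*}
z_0'=z_1-\frac4t(z_0-f),\qquad z_1'=-\frac6{t^2}(z_0-f),
\end{equation*}
and direct substitution shows that it is solved by
\begin{equation*}
z_0=f-\frac t5\cos\ln t,\qquad z_1=\frac65\sin\ln t.
\end{equation*}
The error $e_1$ is bounded, while $e_0=-\frac t5\cos\ln t$ is not. By \eqref{main}, other initial values change $e_0$ only by $O(1/t)$.

\section{Conclusion}

In the variable $u=t^n(z_0-f)$, HOUND is the single equation $u^{(n)}=-t^nf^{(n)}$, and its explicit solution is Taylor's formula for $u$. This proves the formula of~\cite{Katrichek} at every order, together with convergence for noisy polynomial signals. A bound on $f^{(n-1)}$ keeps the error of the highest estimate bounded, while the error of the $j$-th derivative can have order $t^{n-1-j}$. These results concern continuous time. It would be of interest to find an equally direct treatment of the discrete algorithm of~\cite{Katrichek}.

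\section*{\hfill Appendix}

\paragraph{Proof of the main theorem.}
In terms of the errors, \eqref{sys} reads
\begin{equation}\label{err}
e_{m-1}'=e_m-g_mt^{-m}e_0,\qquad e_n=-f^{(n)}.
\end{equation}
Let $w=t^{-n}$. For an $m$ times differentiable function $u$ define
\begin{equation}\label{E}
E_mu=\sum_{k=0}^m\binom{m-n}{k}w^{(k)}u^{(m-k)}\qquad(0\le m\le n),
\end{equation}
so that $E_0u=wu$ and $E_nu=wu^{(n)}$. (The definition is suggested by the classical Leibniz series for the derivative of order $m-n\le0$ of $wu^{(n)}$, of which it keeps the first $m+1$ terms.) The coefficients of $E_{m-1}$ are products of two factors of sign $(-1)^k$:
\begin{equation}\label{sign}
\binom{m-1-n}{k}w^{(k)}=\binom{n-m+k}{k}\,n^{\overline k}\,t^{-n-k}\qquad(k\ge0).
\end{equation}

Differentiate $E_{m-1}u$ by the product rule. For $k<m$, the coefficient of $w^{(k)}u^{(m-k)}$ is
\begin{equation*}
\binom{m-1-n}{k-1}+\binom{m-1-n}{k}=\binom{m-n}{k}
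\end{equation*}
by Pascal's rule, just as in $E_mu$. For $k=m$ the second summand is absent. By \eqref{sign}, the absent term is $\binom nm n^{\overline m}t^{-n-m}u=g_mt^{-m}E_0u$. Hence
\begin{equation}\label{key}
(E_{m-1}u)'=E_mu-g_mt^{-m}E_0u,
\end{equation}
which is the recursion in \eqref{err}.

Given a solution of \eqref{err}, put $u=t^ne_0$, so that $e_0=E_0u$. Suppose that $e_{m-1}=E_{m-1}u$. Solving this equality for $u^{(m-1)}$ shows that $u^{(m-1)}$ is differentiable, and comparing \eqref{err} with \eqref{key} gives $e_m=E_mu$. By induction this holds up to $m=n$, where it says that
\begin{equation}\label{chain}
u^{(n)}=-t^nf^{(n)}.
\end{equation}
Conversely, by \eqref{key}, every solution of \eqref{chain} gives a solution $e_m=E_mu$ of \eqref{err}. (Expanded in terms of $e_0$, Equation~\eqref{chain} is the Euler equation~(12) of~\cite{Katrichek}.)

The solutions of \eqref{chain} are parametrized by their Taylor polynomials $p(t)=\sum_{d=1}^nc_dt^{n-d}$ at $t_0$. These correspond bijectively to the values $e_0(t_0),\dots,e_{n-1}(t_0)$, because \eqref{E} is triangular with diagonal $w\ne0$. Put
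\begin{equation*}
q_\tau(t)=\frac{(t-\tau)^{n-1}}{(n-1)!}=-\sum_{d=1}^n\frac{(-1)^d}{b_{d,n}}\,\tau^{d-1}t^{n-d}.
\end{equation*}
Taylor's formula for $u^{(j)}$, $0\le j<n$, is $u^{(j)}(t)=p^{(j)}(t)+\int_{t_0}^tq_\tau^{(j)}(t)\,u^{(n)}(\tau)\,\dd\tau$. Since $E_{m-1}u$ is a linear combination of these derivatives,
\begin{equation}\label{taylor}
e_{m-1}(t)=(E_{m-1}p)(t)-\int_{t_0}^t(E_{m-1}q_\tau)(t)\,\tau^nf^{(n)}(\tau)\,\dd\tau.
\end{equation}
By \eqref{sign} and the definition \eqref{coef}, we have $E_{m-1}t^{n-d}=a_{m,d,n}/t^{d+m-1}$. Thus \eqref{taylor} is exactly \eqref{main}.

The summands in \eqref{coef} are non-negative integers, and the one with $k=m-1$ is positive. Finally, \eqref{rec} is \eqref{key} for $u=t^{n-d}$, for which $E_0u=t^{-d}$ and $E_nu=0$. This completes the proof of the main theorem.

\paragraph{Proof of the error bound.}
Apply $E_{m-1}$ to $q_\tau$ without expanding it. By \eqref{sign}, the kernel in \eqref{taylor} is
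\begin{equation}\label{kernel}
\tau^n(E_{m-1}q_\tau)(t)=\frac{(t-\tau)^{n-m}}{(n-m)!}\,B_m\Big(\frac\tau t\Big),
\qquad B_m(x)=\sum_{k=0}^{m-1}\frac{n^{\overline k}}{k!}\,x^n(1-x)^k.
\end{equation}
The polynomial $B_m$ is the classical regularized incomplete beta function, and it increases from $0$ to $1$ on $[0,1]$. Indeed, its $k$-th term has derivative $\frac{n^{\overline k}}{k!}x^{n-1}\big((n+k)(1-x)^k-k(1-x)^{k-1}\big)$, and the sum telescopes to $\frac{n^{\overline m}}{(m-1)!}x^{n-1}(1-x)^{m-1}$.

Fix $t$ and write the kernel as $\alpha(\tau)\beta(\tau)$, with $\alpha(\tau)=(t-\tau)^{n-m}/(n-m)!$ and $\beta(\tau)=B_m(\tau/t)$. On $[t_0,t]$ both factors are non-negative and $\alpha'\le0\le\beta'$. Integrating by parts, first against $f^{(n)}$ and then in the term $\alpha'\beta$, we obtain
\begin{equation*}
\begin{aligned}
\Big|\int_{t_0}^t\alpha\beta f^{(n)}\,\dd\tau\Big|
&\le L\Big(\alpha(t_0)\beta(t_0)+\alpha(t)\beta(t)+\int_{t_0}^t(\alpha\beta'-\alpha'\beta)\,\dd\tau\Big)\\
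&=2L\Big(\alpha(t_0)\beta(t_0)+\int_{t_0}^t\alpha\beta'\,\dd\tau\Big)
\le2L\,\alpha(t_0)\beta(t)=2L\,\alpha(t_0).
\end{aligned}
\end{equation*}
Together with \eqref{taylor}, this gives \eqref{bound}.

For the order of growth, choose $f$ with $f^{(n-1)}(t)=L\sin(\omega\ln t)$, where $\omega>0$. Substituting $\tau=tx$ in \eqref{taylor} and \eqref{kernel} gives, as $t\to\infty$,
\begin{equation*}
\frac{e_{m-1}(t)}{t^{n-m}}=-L\omega\operatorname{Re}\big(t^{i\omega}J(\omega)\big)+o(1),
\qquad J(\omega)=\int_0^1\frac{(1-x)^{n-m}}{(n-m)!}\,\frac{B_m(x)}{x}\,x^{i\omega}\,\dd x.
\end{equation*}
The function $J$ is continuous and $J(0)>0$. Hence, for small $\omega$, we have $\limsup_{t\to\infty}|e_{m-1}(t)|/t^{n-m}=L\omega|J(\omega)|>0$.

\paragraph{Proof of the statement on noise.}
The main theorem with $f=0$ and $t_0=1$ shows that the matrix $(a_{m,d,n})_{m,d}$ is invertible. Choose $\gamma_1,\dots,\gamma_n$ with $\sum_da_{m,d,n}\gamma_d=g_m$ for all $m$. Put $P_m(x)=\sum_da_{m,d,n}\gamma_dx^{d-1}$, so that $P_m(1)=g_m\ne0$. Let $\bar z$ be the solution of \eqref{sys} with the given initial values. Then \eqref{sde} is solved by the following expression, whose modes have the same form as those in~\cite{Park}:
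\begin{equation}\label{noise}
z_{m-1}(t)-\bar z_{m-1}(t)
=\sigma\sum_{d=1}^n\frac{a_{m,d,n}\gamma_d}{t^{d+m-1}}\int_{t_0}^t\tau^{d-1}\,\dd W(\tau)
=\frac{\sigma}{t^m}\int_{t_0}^tP_m\Big(\frac\tau t\Big)\,\dd W(\tau).
\end{equation}
To check this, apply the product rule to the middle expression. By \eqref{rec}, the powers of $t$ contribute the drift of the homogeneous system. The integrals contribute $\sigma g_mt^{-m}\,\dd W$. The solution is unique, since the difference of two solutions solves \eqref{sys} with $f=0$ and zero initial values.

The right side of \eqref{noise} has mean zero, and the It\^o isometry gives \eqref{var}. It also tends to zero almost surely. Indeed, $W(t)=o(t)$ almost surely by the strong law of large numbers, and therefore
\begin{equation*}
\int_{t_0}^t\tau^{d-1}\,\dd W(\tau)=\tau^{d-1}W(\tau)\Big|_{t_0}^t-(d-1)\int_{t_0}^t\tau^{d-2}W(\tau)\,\dd\tau=o(t^d).
\end{equation*}
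If $f$ is a polynomial of degree less than $n$, then $\bar z_{m-1}-f^{(m-1)}\to0$ by \eqref{main}. The errors therefore tend to zero both in mean square and almost surely.

\end{document}
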